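# Analyzing the Role of Seeding in Clustering Stability: Selecting the Number of Log-Concave Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Bubeck, Meilă and von Luxburg conjectured that Lloyd's $k$-means algorithm, started with a center in each of $M$ well-separated clusters, is stable with $K=M$ centers and unstable with $K>M$. This would justify the common practice of choosing the number of clusters by stability. Their analysis covers two Gaussians on the line with $K\le 3$. In this paper, we settle the question for well-separated mixtures of arbitrary log-concave distributions in every dimension, and the answer **depends on the seeding**. With $k$-means++ the conjecture holds, and for balanced mixtures and $K=O(M)$ the instability has the exact order $(K-M)/M$. After a one-line change to $k$-means++, the largest stable $K\le K_{\max}$ equals $M$ at a separation polynomial in all parameters. With the farthest-first seeding proposed alongside the conjecture, it fails: $K=2M$ can be arbitrarily stable. The main tool is a dimension-free invariant showing that the cells of Lloyd's algorithm never degenerate under a log-concave law.

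## 1 Introduction

Clustering has no held-out labels, so the number of clusters cannot be chosen by validation error. A widely used substitute is stability: one clusters independent samples and accepts a value of $K$ if the results agree up to a permutation of the labels (Ben-Hur et al., 2002; Lange et al., 2004). The first theoretical results on this method were negative. An exact minimizer of the $k$-means objective is asymptotically stable whenever the population optimum is unique, whether or not $K$ is correct (Ben-David et al., 2006, 2007).

In practice one runs Lloyd's algorithm from random seeds, and Bubeck et al. (2012) proposed that this explains the success of the method (see also von Luxburg, 2010, Section 3.2). Their conjecture concerns $M$ well-separated clusters and a seeding that covers them all. It has three parts:

1. The centers stay in the clusters where they start.
2. Different allocations of centers to clusters give substantially different clusterings.
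3. Different allocations do occur when $K>M$.

They verified the first part for two Gaussians on the line with $K\in\{2,3\}$ and infinite data. Their instability result takes the third part as a hypothesis.

**Our contribution.** We analyze the whole procedure, from seeding to termination on a finite sample. The components are log-concave and may have different shapes and weights.

- First, we prove that **stability selects the number of clusters**. With $k$-means++ and sufficient separation, $K=M$ is stable and each $K>M$ is unstable. For balanced mixtures and $K=O(M)$, our upper and lower bounds match up to constants. A damped form of $k$-means++ gives a consistent estimator of $M$ at polynomial separation (Theorem 3 and Corollary 4).
- Second, we show that **covering every cluster is not enough**. Under the seeding of Bubeck et al., the instability at $K=2M$ can tend to zero for $M$ identical clusters, however far apart they are (Theorem 5).
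- Third, we prove the first two parts of the conjecture for all log-concave mixtures, at a separation with **no explicit dependence on the dimension** (Theorems 1 and 2).

### 1.1 Related Works

**Clustering stability.** Shamir and Tishby (2008) study the $n^{-1/2}$ fluctuations of $k$-means around a unique optimum. Tibshirani and Walther (2005) justify the related prediction strength for separated uniform balls. Neither follows the trajectory of Lloyd's algorithm. The closest work is Bubeck et al. (2012), from which we take the plan of finding a region invariant under Lloyd's update. To compare two runs up to permutation we use type vectors and their overlap, as Zhan et al. (2025) do for the neurons of two ReLU networks.

**Lloyd's algorithm and seeding.** Kumar and Kannan (2010) and Lu and Zhou (2016) prove recovery when $K=M$. For general $K$, nondegeneracy of the iterates is known on bounded domains (Emelianenko et al., 2008). On unbounded domains, Pagès and Yu (2016) assume that the iterates are bounded, or that the initial cost is at most the optimal cost with $K-1$ centers. Our Lemma A.1 removes this assumption for log-concave laws. The $k$-means++ seeding is due to Arthur and Vassilvitskii (2007). Its tendency to cover separated clusters is well known (see also Ostrovsky et al., 2006).

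## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$, let $|\cdot|$ be the Euclidean norm, and let $B(x,r)$ be the closed ball. The letters $c,C$ denote positive absolute constants that may change from line to line.

For centers $z=(z_1,\dots,z_K)$, let $\mathcal C_z(x)$ be the index of the center nearest to $x$, with ties going to the lowest index. Lloyd's algorithm replaces each center by the mean of the sample points assigned to it, and repeats until nothing changes. The minimal matching distance under the data distribution $P$ is
$$\operatorname{dis}(z,z')=\min_{\pi}P\big(\mathcal C_z(X)\ne\pi(\mathcal C_{z'}(X))\big),$$
where $\pi$ ranges over permutations of $[K]$. The **instability** $\operatorname{Ins}_n(K)$ is the expected distance between the outputs of two independently seeded runs on independent samples of size $n$.

**Model setup.** We use the following assumption throughout.

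**Assumption 1.** The distribution on $\mathbb R^d$ is $P=\sum_{j=1}^M w_jP_j$, with $M\ge2$ and all $w_j\ge w>0$. Each $P_j$ is log-concave, with mean $\mu_j$ and covariance $\kappa^{-2}I\preceq\Sigma_j\preceq I$.

Let $\Delta$ and $D$ be the smallest and largest of the distances $\Delta_{jl}=|\mu_j-\mu_l|$, $j\ne l$. We need the following standard facts.

**Lemma 1.** Let $X\sim Q$ have a log-concave density $f$ on $\mathbb R^p$.

- **(F1)** Projections of $Q$ and its restrictions to convex sets are log-concave. For convex sets $A_i$ and convex weights $\lambda_i$, we have $Q(\sum_i\lambda_iA_i)\ge\prod_iQ(A_i)^{\lambda_i}$.
- **(F2)** Every closed half-space containing $\mathbb EX$ has mass at least $1/e$.
- **(F3)** $Q\big(|X|>t(\mathbb E|X|^2)^{1/2}\big)\le e^{1-t}$. If $p=1$, then $f\le\operatorname{Var}(X)^{-1/2}$.
- **(F4)** $f(\mathbb EX)\ge e^{-p}\sup f$.
- **(F5)** For every $y$, we have $Q\big(|X-y|^2\le t^2\,\mathbb E|X-y|^2\big)\le Ct$.

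Fact (F1) is due to Prékopa (1973). Facts (F2) and (F3) are in Lovász and Vempala (2007, Section 5), and (F4) is due to Fradelizi (1997). Fact (F5) is a quadratic case of Carbery and Wright (2001, Theorem 8).

## 3 Overlap Analysis

This section reduces the comparison of two runs to a comparison of their seeds.

**Definition 1.** The centers $z$ are **anchored** if each is within $\Delta/8$ of some mean, and each mean has such a center. The *group* $I_j$ indexes the centers near $\mu_j$, and the **type vector** is $(k_1,\dots,k_M)$ with $k_j=|I_j|$. The **overlap** of two type vectors is $\operatorname{Ov}=\sum_j\min(k_j,k_j')$.

**Definition 2.** Let $V_1,\dots,V_m$ be the closed Voronoi cells of $m$ distinct points. The *$s$-core* of $V_i$ is the convex set $V_i^s=\{x:B(x,s)\subseteq V_i\}$. The points are **$(s,\eta)$-thick** for $Q$ if $Q(V_i^s)\ge\eta$ for all $i$. Anchored centers are $(s,\eta)$-thick if each group $I_j$, taken on its own, is $(s,\eta)$-thick for $P_j$.

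Distinct points whose cells have positive mass are always thick for some $s,\eta>0$.

**Theorem 1.** Let $k\ge1$ and $s,\eta\in(0,1]$. For a large absolute constant $C_0$, put
$$H=C_0\big[\log(1/\eta)+k^3\log(2k\kappa/s)\big],$$
and suppose $\Delta\ge C(H+\log(1/w))$. With probability at least $1-CdK^2(d+D^2)e^{4H}/(w^2n)$ over the sample, the following holds for every anchored, $(s,\eta)$-thick start with $\max_jk_j\le k$. All iterates of Lloyd's algorithm are anchored and $(e^{-H},e^{-H})$-thick, and their groups never change.

The difficulty is that a single cell can shrink drastically in one step, while the number of steps is unbounded. We therefore sort the cells and require only that, for each $j$, the $j$-th best cell meets a standard that weakens with $j$. Different cells may meet it at different times. This sorted condition is preserved even when the centroids are perturbed.

**Theorem 2.** Let $z,z'$ be the outputs of two runs covered by Theorem 1, possibly on different samples. Let $(k_j)$ and $(k_j')$ be their type vectors, and put $\zeta=e^{-\Delta/4}$. Then

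- **(a)** $\operatorname{dis}(z,z')\le\sum_{j:\max(k_j,k_j')\ge2}w_j+\zeta$;
- **(b)** $\operatorname{dis}(z,z')\ge2w\,(ek)^{-2k^2}(K-\operatorname{Ov})-\zeta$;
- **(c)** $\operatorname{dis}(z,z')\ge\sum_{j:k_j=1<k_j'}w_j\,(ek_j')^{-5}-\zeta$.

Thus each unmatched center costs an amount independent of the dimension and of the cluster shapes. The bounds hold at whichever fixed point the algorithm reaches, including poor local optima. The proofs are in Appendices A.1 and A.2.

## 4 Instability Calculation

It remains to understand the type vector produced by the seeding. We treat the following family, in which $\rho=1$ is ordinary $k$-means++.

> **Algorithm 1: $k$-means++ with damping $\rho\in(0,1]$**
>
> 1. Draw $x_1$ uniformly from the sample.
> 2. Draw $x_2$ from the sample with probability proportional to $|x-x_1|^2$.
> 3. Set $\omega(x)=\rho$ if $|x-x_1|<|x-x_2|$, and $\omega(x)=1$ otherwise.
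> 4. For $t=3,\dots,K$, draw $x_t$ from the sample with probability proportional to $\omega(x)\min_{i<t}|x-x_i|^2$.

Write $v_j=\operatorname{tr}\Sigma_j$ and $w_{\max}=\max_jw_j$. We measure imbalance by $\gamma=\max_{j,l}w_jv_j/(w_lv_l)$.

**Theorem 3.** Let $K\ge M$, $\delta\in(0,1/8]$ and $\Lambda=\log\frac{dK\kappa}{\rho w\delta}$. Seed with Algorithm 1, and suppose
$$\Delta\ge C\Lambda\Big(d+(K-M+1)^3+\sqrt{dM/(\rho w\delta)}\Big).$$

**(a)** For every $\rho$,
$$\limsup_{n\to\infty}\operatorname{Ins}_n(K)\le2w_{\max}(K-M)+\delta .$$

**(b)** If $\rho=1$, then
$$\liminf_{n\to\infty}\operatorname{Ins}_n(K)\ge\frac{c\,(K-M)}{\gamma M}\Big(1+\frac{C\gamma K^2}{M^3}\Big)^{-2(K-M)}-\delta .$$

**(c)** If $\rho\le cw/(\kappa^2K^3)$ and $K>M$, then
$$\liminf_{n\to\infty}\operatorname{Ins}_n(K)\ge\frac{w^2}{2(eK)^5}-\delta .$$

The proof is in Appendix A.3. If $\gamma$, $Mw_{\max}$ and $K/M$ are bounded and $\delta$ is a small multiple of $1/M$, then (a) and (b) give instability $\Theta((K-M)/M)$ for $K>M$. No symmetry of $P$ is needed, in contrast with the exact minimizer.

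Values $K<M$ can be either stable or unstable (Bubeck et al., 2012). We therefore select the *largest* stable value,
$$\widehat M_n=\max\{K\le K_{\max}:\operatorname{Ins}_n(K)\le\tau\}.$$

**Corollary 4.** Let $K_{\max}\ge M$, $\rho=cw/(\kappa^2K_{\max}^3)$ and $\tau=w^2/(4(eK_{\max})^5)$. If
$$\Delta\ge C\Big(d+\frac{\kappa K_{\max}^{9/2}\sqrt d}{w^2}\Big)\log\frac{dK_{\max}\kappa}{w},$$
then $\widehat M_n=M$ for all sufficiently large $n$.

*Proof.* Apply Theorem 3 with $\delta=\tau/2$. The instability is at most $\tau/2+o(1)$ at $K=M$, and at least $3\tau/2-o(1)$ for $M<K\le K_{\max}$. ∎

Because of this gap, $\operatorname{Ins}_n(K)$ may be replaced by an average over sufficiently many independent pairs of runs, with arbitrarily small error probability. The same argument applies to ordinary $k$-means++, using (b) in place of (c). The required separation is then polynomial when $\gamma$ and $K_{\max}/M$ are bounded.

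## 5 Stability of Farthest-First Seeding

Bubeck et al. (2012) propose the seeding Pruned MinDiam, following Dasgupta and Schulman (2007). It proceeds as follows.

1. Draw $L$ sample points and apply one Lloyd step.
2. Discard the centers whose cells have mass at most $1/(eL)$.
3. Pick one surviving center uniformly at random.
4. Repeatedly add the survivor farthest from those already picked, until there are $K$.

Increasing $L$ makes it more likely that every cluster is covered. It can also remove the randomness on which stability selection relies.

**Theorem 5.** Let $P$ be uniform on the union of the intervals $[a4^j,a4^j+1]$, $j\in[M]$, where $M\ge2$ and $a\ge1$. For every $\varepsilon>0$ there is an $L_0$, independent of $M$ and $a$, such that Pruned MinDiam with $L\ge\max\{L_0,2M\log(2M)\}$ satisfies
$$\limsup_{n\to\infty}\operatorname{Ins}_n(2M)\le\varepsilon .$$

The seeding gives nearly every interval exactly two centers, and Lloyd's algorithm then cuts these intervals in half. On the same mixtures with $a$ large, Theorem 3(b) shows that $k$-means++ has instability at least an absolute constant at $K=2M$. The proof is in Appendix A.4.

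## 6 Conclusion and Discussion

For separated log-concave clusters, Lloyd's algorithm conserves the type vector, and different type vectors give different clusterings. Whether stability detects a surplus of centers then depends on the seeding. It does so for $k$-means++, and it can fail to do so for Pruned MinDiam.

Several quantitative questions remain. We do not claim that our separation conditions are optimal. The sample size in Theorem 1 is exponential in $H$, and Theorem 3 is asymptotic in $n$. Finally, the lower bound for undamped $k$-means++ decays quickly when $K\gg M$, and we do not know whether a bound uniform in $K$ holds.

## A Proofs

### A.1 The Proof of Theorem 1

We first treat one log-concave law $Q$, with mean $0$ and covariance between $\kappa^{-2}I$ and $I$. Set
$$A=400\kappa H^4,\qquad s_i=sA^{-i},\qquad\epsilon=s_{k+1},\qquad\beta=\epsilon^k,\qquad\eta_i=\eta\beta^{4i}.$$
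For $C_0$ large, we have $H\ge\max(k,3)$ and
$$\log(1/\eta_k)=\log(1/\eta)+4k^2\big[\log(1/s)+(k+1)\log A\big]\le H .$$
Hence $s_k\ge\epsilon\ge\eta_k\ge e^{-H}$.

Call $m\le k$ distinct centers **graded** if, for every $j\in[m]$, at least $j$ of their cells satisfy $Q(V_i^{s_j})\ge\eta_j$. Centers that are $(s,\eta)$-thick are graded, and graded centers are $(e^{-H},e^{-H})$-thick.

**Lemma A.1.** Let $z_1,\dots,z_m$ be graded, with centroids $\bar z_i=\mathbb E[X\mid X\in V_i]$. Then $|\bar z_i|\le2H$. Any points $y_i$ with $|y_i-\bar z_i|\le\epsilon$ are again graded, and are pairwise at least $4\epsilon$ apart.

*Proof.* The condition in the definition weakens as $j$ grows, so we can relabel to get $Q(V_i^{s_i})\ge\eta_i$ for all $i$.

*Step 1: moments.* For a unit vector $u$, (F3) gives $Q(|\langle u,X\rangle|>t\mid V_i)\le e^{1+H-t}$. Integrating,
$$\mathbb E[\langle u,X\rangle^2\mid V_i]\le(H+2)^2+1\le4H^2. \tag{1}$$
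In particular $|\bar z_i|\le2H$. The remaining claims are trivial for $m=1$, so let $m\ge2$.

*Step 2: the new centers are separated.* Fix $l\ne i$. Let $S(t)$ be the probability, given $X\in V_i$, that $X$ is at distance at least $t$ from the bisector of $z_i$ and $z_l$. By (F1), $S$ is log-concave. Also $S(0)=1$ and $S(s_i)\ge e^{-H}$. The distance from $\bar z_i$ to the bisector is therefore
$$\int_0^\infty S(t)\,dt\ge\int_0^{s_i}e^{-Ht/s_i}\,dt\ge\frac{s_i}{2H}.$$
The same argument applies to $\bar z_l$ on the other side. Since $2\epsilon\le s_l/(2H)$,
$$|y_i-y_l|\ge\frac{s_i}{2H}\ge4\epsilon. \tag{2}$$

*Step 3: there is mass near each new center.* Let $E$ be the span of the $y_i$, of dimension $p\le k$, and let $\nu$ be the projection of $Q$ onto $E$. Let $B_i$ be the ball in $E$ of radius $s_k$ around $y_i$.

Let $f$ be the density of the projection of $Q(\cdot\mid V_i)$, and let $x_0$ be its mean. Then $|x_0-y_i|\le s_k/2$. By (1), the ball of radius $r_0=2H\sqrt{2k}$ around $x_0$ has $f$-mass at least $1/2$. Log-concavity and (F4) give $f(x_0+t(x-x_0))\ge e^{-p}f(x)$ for $t\in[0,1]$. Taking $t=s_k/(2r_0)$ and changing variables, we see that $B_i$ has $f$-mass at least $\frac12(t/e)^p\ge\beta$. Hence
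$$\nu(B_i)\ge\beta\eta_i. \tag{3}$$

*Step 4: the new centers are graded.* Let $U_i$ be the Voronoi cells of the $y_i$. These cells and their cores are cylinders over $E$, so their masses can be computed under $\nu$. Let $Y\sim\nu$. By (F3), every one-dimensional marginal of $Y$ has density at most $\kappa$.

For $j=1$, the probability that $Y$ is within $s_1$ of one of the at most $k^2/2$ bisectors is at most $\kappa k^2s_1\le1/2$. So some $s_1$-core has mass at least $1/(2k)\ge\eta_1$.

Now let $2\le j\le m$. For $i<j$, (2) gives $U_i\supseteq B(y_i,2s_j)$. Thus $U_i^{s_j}$ contains $B_i$ and has mass at least $\beta\eta_{j-1}\ge\eta_j$. We need one more such cell, with index at least $j$.

Let $y_b$ be the point of $y_1,\dots,y_{j-1}$ nearest to $y_j$. By (2), $r=|y_b-y_j|\ge s_{j-1}/(2H)$. Define
$$\alpha=\frac{s_{j-1}}{50H^2},\qquad T(x)=\tfrac34y_j+\big(\tfrac14-\alpha\big)y_b+\alpha x .$$
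With probability at least $3/4$ we have $|Y|\le2\sqrt k$. In that case $|Y-y_b|\le5H$, and
$$|T(Y)-y_j|\le r/4+5H\alpha<r/2 .$$
So $T(Y)$ is strictly closer to $y_j$ than to any of $y_1,\dots,y_{j-1}$. Moreover, $T(Y)$ is within $2s_j$ of some bisector with probability at most $2\kappa k^2s_j/\alpha\le1/4$.

It follows that for some $a\ge j$, the convex set $G=\{x\in E:T(x)\in U_a^{2s_j}\}$ has $\nu(G)\ge1/(2k)\ge\beta\eta_{j-1}$. Since $s_k\le s_j$,
$$\tfrac34B_j+\big(\tfrac14-\alpha\big)B_b+\alpha G\subseteq U_a^{s_j}.$$
By (F1) and (3),
$$Q(U_a^{s_j})\ge(\beta\eta_j)^{3/4}(\beta\eta_{j-1})^{1/4}=\eta_j .\qquad∎$$

We return to the mixture, and show that the other components and the sampling error move each centroid by at most $\epsilon$. Put $\xi=we^{-2H}/8$. Since $K\le kM\le H/w$, the separation condition ensures
$$3H\le\Delta/8,\qquad2Ke^{1-\Delta/3}\le e^{-\Delta/4}\le\xi,\qquad C\sqrt K\,e^{-\Delta/7}\le\xi. \tag{4}$$

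**The sampling error.** Place the origin at $\mu_1$, and let $\mathbb P_n$ be the empirical measure. Intersections of at most $K$ open or closed half-spaces form a class of VC dimension at most $CdK^2$. For a class of VC dimension $v$ and a fixed square-integrable $g$,
$$\mathbb E\sup_W\Big|\int_Wg\,d(\mathbb P_n-P)\Big|^2\le\frac{Cv}{n}\int g^2\,dP$$
(van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Apply this to $g=1$ and to each coordinate, and use Markov's inequality. With the probability stated in the theorem, every such intersection $W$ satisfies
$$2D\,|\mathbb P_n(W)-P(W)|\le\xi,\qquad\Big|\int_Wx\,d(\mathbb P_n-P)\Big|\le\xi. \tag{5}$$

**One Lloyd step.** Suppose that $z$ is anchored and each group $I_j$ is graded for $P_j$. For $i\in I_j$, let $V_i$ be its cell within the group and $\bar z_i$ the $P_j$-centroid of $V_i$. Let $W_i\subseteq V_i$ be its cell among all $K$ centers.

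For $l\ne j$, choose $i'\in I_l$. The half-space $\{|x-z_i|\le|x-z_{i'}|\}$ contains $W_i$. Its distance from $\mu_l$ is at least $\frac12(|z_i-\mu_l|-|z_{i'}-\mu_l|)>\Delta_{jl}/3$. By (F3),
$$P_l(W_i)\le e^{1-\Delta_{jl}/3},\qquad\text{and hence}\qquad P_j(V_i\setminus W_i)\le Ke^{1-\Delta/3}. \tag{6}$$
We have $\int_{V_i}(x-\bar z_i)\,dP_j=0$ and $|\bar z_i-\mu_j|\le2H$. Applying Cauchy–Schwarz in each direction, and then (4),
$$\Big|\int_{W_i}(x-\bar z_i)\,dP\Big|\le(1+2H)\sqrt{Ke^{1-\Delta/3}}+\max_{l\ne j}\,(1+2H+\Delta_{jl})\sqrt{e^{1-\Delta_{jl}/3}}\le\xi .$$
Since $|\bar z_i|\le2D$, (5) bounds the same integral under $\mathbb P_n$ by $3\xi$. Also $\mathbb P_n(W_i)\ge we^{-H}-2\xi\ge we^{-H}/2$. The updated center $y_i$ therefore satisfies
$$|y_i-\bar z_i|\le\tfrac34e^{-H}\le\epsilon. \tag{7}$$
By Lemma A.1, each updated group is graded and lies within $3H\le\Delta/8$ of its mean. Induction proves the theorem. ∎

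### A.2 The Proof of Theorem 2

At an approximate fixed point, the cell masses obey bounds that do not depend on $Q$ at all.

**Lemma A.2.** Let $Q$ be log-concave. Let $z_1,\dots,z_m$, $m\ge2$, be distinct points with cell masses $p_1\ge\dots\ge p_m>0$. Suppose every centroid satisfies $|\bar z_i-z_i|\le\frac14\min_{a\ne b}|z_a-z_b|$. Then $p_2\ge(em)^{-5}$ and $p_m\ge(em)^{-2m^2}$.

*Proof.* Fix $j<m$ and put $a=j+1$. For $b\le j$, define the affine function
$$\ell_b(x)=\frac{|x-z_b|^2-|x-z_a|^2}{|z_a-z_b|^2}.$$
It equals $1$ at $z_a$ and $-1$ at $z_b$, and its gradient has norm $2/|z_a-z_b|$. So $\ell_b(\bar z_a)\ge\frac12$ and $\ell_b(\bar z_b)\ge-\frac32$.

By (F1), the function $F(t)=Q(\ell_b\ge t_b\text{ for all }b\le j)$ is log-concave on $\mathbb R^j$. Let $\mathbf e_b$ be the coordinate vectors and $\mathbf 1$ their sum. We make three estimates.

- We have $F(0)\le mp_a$, because the corresponding set lies in the cells with index above $j$.
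- We have $F(\frac12\mathbf e_b)\ge p_a/e$. Indeed, $\ell_1,\dots,\ell_j$ are nonnegative on $V_a$, and (F2) applies to $Q(\cdot\mid V_a)$ and the half-space $\{\ell_b\ge\frac12\}$.
- We have $F(-\frac32\mathbf 1)\ge p_j/e$. Let $z_{b^*}$ be the point of $z_1,\dots,z_j$ nearest to $z_a$. By (F2), the set $V_{b^*}\cap\{\ell_{b^*}\ge-\frac32\}$ has mass at least $p_j/e$. On this set, for every $b\le j$,
$$|x-z_b|^2-|x-z_a|^2\ge|x-z_{b^*}|^2-|x-z_a|^2\ge-\tfrac32|z_a-z_{b^*}|^2\ge-\tfrac32|z_a-z_b|^2 .$$

The origin is the convex combination with weight $\frac1{3j+1}$ on $-\frac32\mathbf 1$ and weight $\frac3{3j+1}$ on each $\frac12\mathbf e_b$. Hence $(mp_a)^{3j+1}\ge(p_j/e)(p_a/e)^{3j}$, that is,
$$p_{j+1}\ge(em)^{-(3j+1)}p_j .$$
Both claims follow from $p_1\ge1/m$. ∎

An output of Lloyd's algorithm equals its own update. By (7) and Lemma A.1, each of its groups with at least two centers satisfies the hypotheses of Lemma A.2.

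Draw $X\sim P$ together with its component $J$. Call $X$ *stray* if $z$ assigns it outside $I_J$ or $z'$ assigns it outside $I_J'$. By (4) and (6), this has probability at most $\zeta$. Matching the two centers of every component with $k_j=k_j'=1$ proves (a).

For the lower bounds, fix any permutation. In component $j$, at least $|k_j-k_j'|$ centers of the larger of the groups $I_j,I_j'$ are not matched into the other. A non-stray point of component $j$ in the cell of such a center is a disagreement. Each such cell has $P_j$-mass at least $(ek)^{-2k^2}$, and $\sum_j|k_j-k_j'|=2(K-\operatorname{Ov})$. This proves (b).

If $k_j=1<k_j'$, these cells have total $P_j$-mass at least $1-p_1\ge p_2\ge(ek_j')^{-5}$. This proves (c). ∎

### A.3 The Proof of Theorem 3

We prove the bounds with $C\delta$ in place of $\delta$, which suffices after rescaling $\delta$. Each point carries the index of its component, which we call its *label*. Write $\mathbb E_j$ for expectation under $P_j$, and $\operatorname{dist}(x)$ for the distance to the seeds drawn so far. Set $\omega=1$ until two seeds have been drawn.

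**Step 1: reduction to seeding from $P$.** Let $\phi_t=\omega\operatorname{dist}^2$ be the sampling weight at step $t$. With respect to $K$ independent labeled draws from $P$, the labeled seeds have density
$$\frac{n!}{(n-K)!\,n^K}\;\mathbb E\prod_{t=2}^K\frac{\phi_t(x_t)}{\int\phi_t\,d\widetilde{\mathbb P}_n}.$$
Here $\widetilde{\mathbb P}_n$ is the empirical measure of $x_1,\dots,x_K$ and $n-K$ fresh points. By the law of large numbers and Fatou's lemma, the lower limit of this density is at least $\prod_t\big(\phi_t(x_t)/\int\phi_t\,dP\big)$. The latter is the density of Algorithm 1 run on $P$. Both integrate to one, so the laws converge in total variation.

The event in Theorem 1 is uniform over starts and has probability tending to one. The bounds in Theorem 2 depend only on type vectors. We may therefore compute probabilities for seeds drawn from $P$, at a cost of $o(1)$. The next label is then $j$ with probability proportional to
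$$\Phi_j=w_j\,\mathbb E_j[\omega\operatorname{dist}^2].$$

**Step 2: the seeds are thick.** We have $\mathbb E_j|X-y|^2\ge v_j$ for every $y$. By (F5) and a union bound, every set $Z$ of $m$ points satisfies
$$P_j\big(\operatorname{dist}(X,Z)\le c\sqrt{v_j}/m\big)\le1/4. \tag{8}$$
In particular, $\mathbb E_j\operatorname{dist}^2\ge cv_j/K^2$.

As in Arthur and Vassilvitskii (2007), average the inequality $\operatorname{dist}(x)^2\le2\operatorname{dist}(y)^2+2|x-y|^2$ over $y\sim P_j$. Given the past and its label $j$, the next seed then has a density $g$ with respect to $P_j$ that satisfies
$$g(x)\le\frac2\rho\Big(1+\frac{|x-\mu_j|^2+v_j}{\mathbb E_j\operatorname{dist}^2}\Big). \tag{9}$$
For the first seed, $g=1$. By (F3), $\|g\|_{L^2(P_j)}\le CK^2/\rho$. Set
$$p=c(\rho\delta/K^3)^2,\qquad R=\sqrt d\log(e/p),\qquad s=\frac p{8K\kappa},\qquad\eta=p\Big(\frac s{5R}\Big)^d .$$

Call a seed $x$ with label $j$ *regular* if $|x-\mu_j|\le R$, it is more than $4s$ from all earlier seeds, and $P_j(B(x,s))\ge\eta$. Under $P_j$, each of the first two conditions fails with probability at most $p$, by (F3). For the third, cover $B(\mu_j,R)$ by at most $(5R/s)^d$ balls of radius $s/2$. A ball containing a point that violates it has mass below $\eta$, so the violating points of $B(\mu_j,R)$ have total mass at most $p$.

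By Cauchy–Schwarz, some seed is irregular with probability at most $CK^3\sqrt{3p}/\rho\le\delta$. If all seeds are regular, the $s$-core of the cell of each seed $x$ contains $B(x,s)$. Each group is then $(s,\eta)$-thick.

With $k=K-M+1$, we have $R\le C\sqrt d\,\Lambda$ and $H\le C(d+k^3)\Lambda$. The assumed separation therefore implies that of Theorem 1. It also gives $2\sqrt d\le R\le\Delta/8$ and $\zeta\le\delta$.

**Step 3: coverage, and part (a).** Suppose the first $t<M$ seeds are regular and have distinct labels. The labels already used have total weight $\sum\Phi_j\le d+R^2\le2R^2$. For an unused label $j$, the ball $B(\mu_j,2\sqrt d)$ has $P_j$-mass at least $3/4$ and is at least $\Delta/2$ from every seed. Hence
$$\mathbb E_j\operatorname{dist}^2\ge3\Delta^2/16. \tag{10}$$
Summed over $t<M$, the probability of repeating a label at such a step is at most $11MR^2/(\rho w\Delta^2)\le\delta$.

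Let $\mathcal G$ be the event that all seeds are regular and the first $M$ have distinct labels. Then $\Pr(\mathcal G)\ge1-2\delta$, and Theorems 1 and 2 apply on $\mathcal G$. In each run, at most $K-M$ components have two or more centers. Theorem 2(a) now gives part (a).

**Step 4: part (b).** Let $\rho=1$, $r=K-M\ge1$ and $u_j=w_jv_j$. Suppose the seeds so far are regular, and $m_j\ge1$ of them have label $j$. By (8), with $P_j$-probability at least $1/2$, a point lies in $B(\mu_j,2\sqrt d)$ and is at least $c\sqrt{v_j}/m_j$ from these $m_j$ seeds. It is then also that far from all other seeds. Writing $a_j$ for the first seed with label $j$, we obtain
$$c\,u_j/m_j^2\le\Phi_j\le\Psi_j:=w_j\big(v_j+|a_j-\mu_j|^2\big). \tag{11}$$

Let $\mathcal G_M$ be the event that the first $M$ seeds are regular with distinct labels. By (9) and (10), the density of $a_j$ is at most $3$ on $B(\mu_j,R)$ when the earlier seeds are regular. So $\mathbb E[\Psi_j\mathbf 1_{\mathcal G_M}]\le4u_j$. Fix $j$. By Markov's inequality, with probability at least $1-2\delta-\frac14\ge\frac12$,
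$$\mathcal G_M\text{ holds},\qquad\Psi_j\le32u_j,\qquad\sum_l\Psi_l\le32\sum_lu_l .$$

Condition on first $M$ seeds with these properties. At each of the remaining $r$ steps, let $q$ be the conditional probability of label $j$. Jensen's inequality gives $\sum_{l\ne j}m_l^{-2}\ge(M-1)^3/K^2$. So, as long as all seeds are regular, (11) yields
$$\frac q{1-q}\le\theta:=\frac{C\gamma K^2}{M^3},\qquad\text{and}\qquad q\ge\theta':=\frac c{\gamma M}\ \text{ while }m_j=1 .$$

After an irregular seed, replace the later indicators of label $j$ by independent coins, with the value of $q$ from step $M+1$. The modified sequence always obeys both bounds, and it agrees with the true sequence on $\mathcal G$. It has no success with probability at least $(1+\theta)^{-r}$, and exactly one success with probability at least $r\theta'(1+\theta)^{-r}$. Therefore
$$\Pr(\mathcal G,k_j=1)\ge\tfrac12(1+\theta)^{-r}-2\delta,\qquad\Pr(\mathcal G,k_j=2)\ge\tfrac12r\theta'(1+\theta)^{-r}-2\delta .$$
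The two runs are independent, so Theorem 2(c) gives
$$\liminf_n\operatorname{Ins}_n(K)\ge(2e)^{-5}\sum_jw_j\Pr(\mathcal G,k_j=1)\Pr(\mathcal G,k_j=2)-\zeta\ge c\,r\theta'(1+\theta)^{-2r}-C\delta .$$

**Step 5: part (c).** Fix $j$. With probability at least $3w_j/4$, the seed $x_1$ has label $j$ and $|x_1-\mu_j|^2\le4d$. Condition on such an $x_1$, and let $l$ be the label of $x_2$.

Consider a step $t>M$ at which the earlier seeds are regular and the first $M$ labels are distinct. As in (6), both $P_j(\omega=1)$ and $P_l(\omega=\rho)$ are at most $e^{1-\Delta/3}$. Cauchy–Schwarz and (F3) give
$$\Phi_j\le5\rho d+Cde^{-\Delta/6}\le6\rho d .$$
The argument for (11), restricted to $\{\omega=1\}$, gives $\Phi_l\ge cwv_l/K^2\ge cwd/(\kappa K)^2$.

The probability that any such step produces label $j$ is thus at most $C\rho\kappa^2K^3/w\le1/3$. Hence $\Pr(\mathcal G,k_j=1)\ge w/2-2\delta$ for every $j$. Since $K>M$, we also have $\sum_j\Pr(\mathcal G,k_j\ge2)\ge1-2\delta$. By Theorem 2(c),
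$$\liminf_n\operatorname{Ins}_n(K)\ge\frac w{(eK)^5}\sum_j\Pr(\mathcal G,k_j=1)\Pr(\mathcal G,k_j\ge2)-\zeta\ge\frac{w^2}{2(eK)^5}-C\delta .\qquad∎$$

### A.4 The Proof of Theorem 5

The proof applies whether cell masses are measured before or after the preliminary Lloyd step. We let $n\to\infty$ first, so empirical masses and means may be replaced by their limits in the strict inequalities below.

Put $h=M/L$. Since $L\ge2M\log(2M)$, we have $h\to0$ as $L\to\infty$, uniformly in $M$. All $o(1)$ terms refer to this limit. Fix $\lambda\in(0,1/4)$.

**The survivors.** Let $N_j$ be the number of preliminary centers in interval $j$. By the Chernoff bound, $1\le N_j<eL/M$ holds for all $j$, except with probability $2Me^{-L/M}=o(1)$. Each interval is then partitioned among its own centers. Its largest cell has mass at least $1/(MN_j)>1/(eL)$, so every interval has a survivor.

Cut the intervals into blocks of length $3h$, ignoring remainders. Call a block *lucky* if it contains exactly one preliminary center, and that center lies in its middle third. The cell of this center has mass at least $1/L$. After the Lloyd step, its new cell contains the middle half of the old one, within the interval. So the center survives.

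A block is lucky with probability $e^{-3}+o(1)$, and two given blocks are both lucky with probability $e^{-6}+o(1)$. Each center stays in its old cell during the step. Thus at most two centers leave any given subinterval, and at most two enter it. Chebyshev's inequality now gives two conclusions.

- A given subinterval of length $\lambda$ contains a survivor with probability $1-o(1)$.
- There are at least $cL\ge2M$ survivors with probability $1-o(1)$.

The expected number of survivors within $\lambda$ of the midpoint of some interval is at most $2\lambda L+2M$. So the first pick is that close to a midpoint with probability at most $C\lambda+o(1)$.

Call an interval *full* if it has survivors within $\lambda$ of both ends and, in case it contains the first pick, that pick is more than $\lambda$ from its midpoint. The number $N$ of intervals that are not full satisfies $\mathbb EN/M\le C\lambda+o(1)$.

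**The traversal.** The gaps between intervals exceed $1$, so the first $M$ picks lie in distinct intervals. By the choice of the endpoints $a4^j$, the midpoint of two points from different intervals lies in no interval. The distance to the picked set is therefore monotone on each interval that has no pick yet. Hence picks $2,\dots,M$ are leftmost or rightmost survivors of their intervals.

It follows that a full interval with one pick has a survivor at distance more than $1/2$ from all picks. In any interval with two picks, every survivor is within $1/2$ of a pick. So no interval receives a third pick until every full interval has its second. There are $M$ picks after the first $M$, which is enough for all full intervals to receive a second. At most $N$ picks remain, so at most $2N$ intervals end with a number of centers other than two.

**The Lloyd iterations.** Each interval keeps its own centers and its own sample points. Consider an interval with two centers, and translate it to $[0,1]$. Both cells stay nonempty, because the smallest and largest sample points go to different centers.

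Uniformly over boundaries $t$ with nonempty cells, the two sample means converge to $t/2$ and $(1+t)/2$ as $n\to\infty$. This follows from the Glivenko–Cantelli theorem for cells of length bounded below, and is immediate for very short cells. At termination, $t$ is the average of the two means, which forces $t\to1/2$.

Two independent runs therefore agree asymptotically on every interval to which both give two centers. Thus
$$\limsup_{n\to\infty}\operatorname{Ins}_n(2M)\le4\,\mathbb EN/M+o(1)\le C\lambda+o(1).$$
Choosing $\lambda$ small and then $L_0$ large completes the proof. ∎
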